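# Tight Regret Bounds for Unconstrained Bandit Convex Optimization with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization (BCO) with delayed feedback over the whole space $\mathbb R^n$, where the losses are strongly convex and smooth, and their values and gradients are bounded only at the origin. Let $T,d,\kappa$ be the time horizon, maximum delay, and condition number. Wan et al. (2024) obtained an $O(n\sqrt{T\log T}+d\log T)$ regret bound for the unconstrained problem, which nearly matches known lower bounds if $\kappa$ is constant. When $\kappa$ is tracked, however, it becomes $O(\kappa^{3/2}n\sqrt{T\log T}+\kappa^2d\log T)$. We determine how far this bound can be improved. First, for $n\ge\kappa\ln(2T)$ and $T\ge n^2\kappa^4$, an oblivious adversary can force $\Omega(\kappa n\sqrt T)$ regret, so the $\sqrt\kappa$ dependence known for bounded losses is unattainable. Second, delays force $\Omega(\kappa d\log(1+T/(\kappa d)))$ regret, even in one dimension with full information. Finally, a simple algorithm matches the sum of these lower bounds up to a universal constant. Against an adaptive adversary, the same rate, capped at $T$, is tight without the requirement $T\ge n^2\kappa^4$.

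## 1 Introduction

BCO with delayed feedback models sequential decisions whose outcomes are observed both partially and late. In round $t$, a player picks an action $x_t$ and pays $f_t(x_t)$ for an unknown convex function $f_t$. It learns only this number, and only at the end of round $t+d_t-1$, where $1\le d_t\le d$. We consider the unconstrained problem, in which performance is measured by
$$\mathrm{Reg}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathbb R^n}\sum_{t=1}^Tf_t(x).$$

For $\alpha$-strongly convex and $\beta$-smooth losses without delays, Agarwal et al. (2010) proved an $O(n\sqrt{T\log T})$ bound. Wan et al. (2024) showed that delays add only $O(d\log T)$, using their delayed follow-the-bandit-leader (D-FTBL) algorithm. Given the lower bounds $\Omega(n\sqrt T)$ (Shamir, 2013) and $\Omega(d\log(T/d))$ (Weinberger and Ordentlich, 2002), there seems to be little left to improve.

However, this comparison hides the cost of an unbounded action set. A strongly convex function cannot be Lipschitz on $\mathbb R^n$. Wan et al. therefore start from a Lipschitz condition at the origin, deduce that the best action lies in a ball, and use uniform bounds on the losses over that ball. These uniform bounds grow with $\kappa=\beta/\alpha$. For values and gradients of unit size at the origin, their guarantee becomes $O(\kappa^{3/2}n\sqrt{T\log T}+\kappa^2d\log T)$ (Appendix E). One might suspect that this growth is an artifact of the analysis, because staying at the origin costs only $O(1)$ per round for every $\kappa$. One would then expect the rate for bounded Lipschitz losses, roughly $\sqrt\kappa\,n\sqrt T+d\log T$.

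In this paper, we show that the truth lies strictly between these two rates. For $n\ge\kappa\ln(2T)$ and $T\ge n^2\kappa^4$, the minimax regret is
$$\Theta\left(\kappa n\sqrt T+\kappa d\ln\Big(1+\frac T{\kappa d}\Big)\right).$$
The main step is the lower bound on the first term, where the adversary uses the available curvature twice.

- In every round, a steep wall makes exploration expensive. The comparator avoids this cost by sitting in a narrow valley that the player cannot find.
- All information about the comparator is carried by a $1/\kappa$ fraction of the rounds, whose losses are $\kappa$ times larger than usual. This creates noise of variance about $\kappa$, even if the feedback is exact and all losses vanish at the origin.

Each effect contributes a factor $\sqrt\kappa$, and our construction makes the two factors multiply.

Furthermore, rare large losses multiply the cost of delay by $\kappa$. For the matching upper bound, we show that a variant of D-FTBL meets large losses only rarely on every prefix of the game.

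## 2 Related work

We review the closest results without and with delays, and indicate which ideas we borrow.

### 2.1 Standard OCO and BCO

BCO is the version of online convex optimization (OCO) in which only loss values are observed. Flaxman et al. (2005) obtained $O(\sqrt nT^{3/4})$ regret with a one-point gradient estimator. For bounded, strongly convex and smooth losses on a ball, Hazan and Levy (2014) obtained $\tilde O(n\sqrt{\kappa T})$ by shrinking the exploration radius over time. Akhavan et al. (2020) use decreasing radii in the stochastic setting, and so does our algorithm. For general bounded convex losses, the minimax regret at long horizons is now known to be $\tilde\Theta(n^{3/2}\sqrt T)$ (Bakhtiari et al., 2026; mt0-svg, 2026).

The closest lower bound involving $\kappa$ is due to Obozov et al. (2026), who build on Rajaraman and Han (2026). For a fixed function on a ball and observations with unit second moment, they show that small error $\varepsilon$ requires $\Omega(n^2\min\{\kappa,\sqrt n\}/\varepsilon^2)$ queries. This corresponds to regret $n\sqrt{\min\{\kappa,\sqrt n\}T}$, which is smaller than our bound by a factor of at least $\sqrt\kappa$.

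Hiding a minimizer behind a steep function is not our idea. It appears in the wall function of Bubeck et al. (2019) and in the hidden-minimizer quadratics of Bakhtiari et al. (2025). As described by He and Zhang (2026), the latter underlie the $\tilde\Omega(n^{3/2}\sqrt T)$ bound of mt0-svg (2026), which also uses time-varying losses. What is new here is the combination of such a wall with rare informative rounds, subject to a gradient bound at the origin.

Jacobsen and Cutkosky (2023) study losses whose gradients are bounded only at a reference point, under gradient feedback. Srebro et al. (2010) analyze smooth nonnegative losses through a self-bounding property, and use rare examples in lower bounds. We use both of their ideas.

### 2.2 OCO and BCO with delays

Weinberger and Ordentlich (2002) derived lower bounds by repeating each loss for $d$ rounds, as we do in Theorem 3. Delayed BCO was studied by Héliou et al. (2020) and Bistritz et al. (2022). Wan et al. (2024) reduced its delay term to $O(\sqrt{dT})$ for convex losses and $O(d\log T)$ for strongly convex losses. Ryabchenko et al. (2026) then replaced $d$ by the average delay in the first bound, and by the maximum number of outstanding observations in the second. All these upper bounds depend on a Lipschitz constant that is valid wherever the algorithm plays.

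## 3 Main results

After fixing the setting, we describe the hard losses and the matching algorithm, and then state our bounds.

### 3.1 Preliminaries

All norms are Euclidean, and $\mathcal B^n$ and $\mathcal S^n$ are the unit ball and unit sphere of $\mathbb R^n$.

**Assumption 1.** Every $f_t$ is differentiable, $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^n$, where $\kappa=\beta/\alpha\ge2$.

**Assumption 2.** Every $f_t$ satisfies $\|\nabla f_t(0)\|\le G$ and $|f_t(0)|\le M$, where $G>0$ and $M\ge0$.

The player knows $\alpha,\beta,G,M,T,d$, may randomize, and receives each loss value with its time stamp. Let $\mathfrak R_{\rm obl}$ be the minimax expected regret against sequences fixed in advance. Let $\mathfrak R_{\rm ada}$ be the minimax value of $\sup_x\mathbb E\sum_t(f_t(x_t)-f_t(x))$ when $f_t$ may depend on $x_1,\dots,x_{t-1}$ and on private randomness. Clearly $\mathfrak R_{\rm obl}\le\mathfrak R_{\rm ada}$. Define
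$$V=\kappa+\Big(\frac{\alpha M}{G^2}\Big)^2,\qquad \kappa_*=\min\Big\{\kappa,\ 1+\frac n{\ln(2T)}\Big\}.$$

Replacing $f_t(x)$ by $(\alpha/G^2)f_t(Gx/\alpha)$ preserves $\kappa$ and $V$, and multiplies the regret by $\alpha/G^2$. Outside the theorem statements, we therefore take $\alpha=G=1$, so that $V=\kappa+M^2$. Strong convexity then gives
$$f_t(x)\ge f_t(0)-\|x\|+\tfrac12\|x\|^2\ge f_t(0)-\tfrac12.\tag{1}$$
Thus always playing the origin has regret at most $T/2$. Moreover, the minimizer of $\mathbb E\sum_tf_t$ lies in $\mathcal B^n$, since this function is $T$-strongly convex and its gradient at the origin has norm at most $T$.

Our lower bounds use the density $\varphi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. It has mean zero, and direct calculation gives
$$\int\big((\sqrt\varphi)'\big)^2=\frac{\pi^2}4,\qquad \int\xi^2\varphi=\frac13-\frac2{\pi^2}\ge\frac18,\qquad(-\ln\varphi)''\ge\frac{\pi^2}2.\tag{2}$$

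### 3.2 Our hard instance

Let $k=n-1\ge1$. Write $x=(s,x')\in\mathbb R\times\mathbb R^k$ and $e=(1/2,0)$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/16,\infty)$, and set $\chi(x)=\chi_0(\|x-e\|^2)$.

The construction has an integer parameter $N\in[1,\kappa]$ and a scale $\varepsilon>0$. It also uses three vectors in $\mathbb R^k$, to be chosen later: a target $w$, a center $m_t$, and a slope $b_t$. Let $\rho=2\sqrt{\varepsilon/N}$ and
$$z_t(x)=x'-2s\,m_t,\qquad h_t(x)=\chi(x)z_t(x),\qquad\mathcal C_t=\mathrm{conv}\big(\rho\mathcal B^k\cup\{w-m_t\}\big).$$
Set $p=1/\kappa$ if $M^2<\kappa$, and $p=1$ otherwise. Draw all $B_t\sim\mathrm{Bernoulli}(p)$ and $\xi_t\sim\varphi$ independently. The loss is
$$f_t(x)=\frac{\|x\|^2}2-\frac{9s}{16}+\frac N{16}\mathrm{dist}(z_t(x),\mathcal C_t)^2+B_t\left(\frac{2+\xi_t}{32p}\|x\|^2+M\xi_t-\frac{\langle b_t,h_t(x)\rangle}p\right),\tag{3}$$
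and all delays equal $1$. The comparator is $x^\circ=(1/2,w)$.

The first two terms pull the player away from the origin, into a region where losses can be large. The third is the wall. It vanishes at $x^\circ$, and the factor $2s$ in $z_t$ makes its gradient vanish at the origin.

The last term contains both the noise and the signal $b_t$. They must occur in the same rounds, since otherwise the player could discard the large observations. The cutoff $\chi$ removes the signal near the origin, where the noise may be small.

### 3.3 A matching algorithm

We modify D-FTBL by using blocks of one round, a decreasing exploration radius, and an additional initial regularizer. Let
$$t_0=10^4n^2\kappa V+32\kappa d,\qquad A_t=t_0+t,\qquad\delta_t^2=n\sqrt{V/(\kappa A_t)}.$$

**Algorithm 1.** If $T\le t_0$, always play $0$. Otherwise set $y_t^*=0$ for $t\le1$, and proceed as follows.

1. In round $t$, set $y_t=y^*_{t-d+1}$ and play $x_t=y_t+\delta_tu_t$, with $u_t$ uniform on $\mathcal S^n$.
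2. When $f_i(x_i)$ arrives, form $g_i=\frac n{\delta_i}f_i(x_i)u_i$ and $q_i(x)=\langle g_i,x\rangle+\frac12\|x-y_i\|^2$.
3. Once $q_1,\dots,q_j$ are known, compute $y^*_{j+1}=\arg\min_{x\in\mathcal B^n}\{\frac{t_0}2\|x\|^2+\sum_{i\le j}q_i(x)\}$.

Step 1 needs only the values from rounds up to $t-d$, all of which have arrived.

### 3.4 Theoretical guarantees

Below, $c$ and $C$ denote positive universal constants. We begin with the cost of bandit feedback.

**Theorem 1.** Under Assumptions 1 and 2, for all $n\ge2$ and $T,d\ge1$,
$$\mathfrak R_{\rm obl}\ge\frac{cG^2}\alpha\min\left\{T,\ V^{1/3}(nT)^{2/3},\ n\sqrt{\kappa_*VT}\right\}.$$

**Remark.** The last term is the smallest when $T\ge n^2\kappa_*^3V$. Taking $M=0$ gives $\Omega(\kappa n\sqrt T)$ for $n\ge\kappa\ln(2T)$ and $T\ge n^2\kappa^4$. In every dimension $n\ge2$, the bound is $\Omega(\min\{T,n\sqrt{\kappa T}\})$. Hence, unlike for bounded losses, no sublinear guarantee holds uniformly in $\kappa$.

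An adaptive adversary can remove the middle term.

**Theorem 2.** Under Assumptions 1 and 2, for all $n\ge2$ and $T,d\ge1$,
$$\mathfrak R_{\rm ada}\ge\frac{cG^2}\alpha\min\left\{T,\ n\sqrt{\kappa_*VT}\right\}.$$

Next, we bound the cost of delay.

**Theorem 3.** Under Assumptions 1 and 2, for all $n,T,d\ge1$,
$$\mathfrak R_{\rm obl}\ge\frac{cG^2}\alpha\,\kappa d\ln\Big(1+\frac T{\kappa d}\Big).$$
This holds even if the losses are quadratic and the delayed feedback reveals the whole function.

**Remark.** The regret is linear for $T\le\kappa d$. Thus a delay of $d$ is as harmful here as a delay of $\kappa d$ is for strongly convex Lipschitz losses.

Finally, we give the upper bound.

**Theorem 4.** Under Assumptions 1 and 2, for all $n,T,d\ge1$, Algorithm 1 guarantees
$$\mathfrak R_{\rm obl}\le\mathfrak R_{\rm ada}\le\frac{CG^2}\alpha\min\left\{T,\ n\sqrt{\kappa VT}+\kappa d\ln\Big(1+\frac T{\kappa d}\Big)\right\}.\tag{4}$$

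A maximum of two lower bounds is at least half their sum, so the four theorems combine as follows.

**Corollary 1.** Let $n\ge\kappa\ln(2T)$. Then (4) is tight up to a universal constant for $\mathfrak R_{\rm ada}$. If also $T\ge n^2\kappa^3V$, it is tight up to a universal constant for $\mathfrak R_{\rm obl}$.

**Remark.** In this range, Corollary 1 says exactly how far the bound of Wan et al. (2024) can be improved. Their first term can be reduced by a factor of order $\sqrt{\kappa\log T}$ if $M\le G^2/\alpha$, but only by $\sqrt{\log T}$ if $M\ge\kappa G^2/\alpha$. Their delay term can be reduced from $\kappa^2d\log T$ to $\kappa d\log(1+T/(\kappa d))$, and no further.

## 4 Analysis

This section proves Theorem 1 from three lemmas. The lemmas and the other theorems are proved in the appendices.

### 4.1 Proof of Theorem 1

We first check that the losses belong to the class.

**Lemma 1.** There is a universal $c_0\in(0,1/8]$ such that (3) satisfies Assumptions 1 and 2 whenever $\|w\|,\|m_t\|,\|b_t\|\le c_0$.

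We consider adversaries that respect these norm bounds. Their initial randomness determines $w$ and is independent of all pairs $(B_t,\xi_t)$. They compute $(m_t,b_t)$ from this randomness, the earlier actions, and the earlier pairs.

Define the *reference game* by replacing $\mathcal C_t$ with $\rho\mathcal B^k$ in (3). We write $\mathbb E_0$ and $\mathbb P_0$ for this game, and abbreviate $z_t=z_t(x_t)$ and $h_t=h_t(x_t)$. The player can see the valley only on the event
$$\mathcal L=\{\langle z_t,w-m_t\rangle>\rho\|z_t\|\text{ for some }t\le T\}.$$

**Lemma 2.** Let
$$\Psi_t=\frac N{32}\|h_t\|^2-\langle b_t,h_t\rangle+\langle b_t,w-m_t\rangle-\|w\|^2-\frac\varepsilon4.$$
Then every player satisfies
$$\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\circ)\big)\ge\mathbb E_0\sum_{t=1}^T\Psi_t-NT\,\mathbb P_0(\mathcal L).$$

The next lemma bounds what the player learns in terms of how much it explores.

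**Lemma 3.** Let $I$ be an interval of rounds in the reference game. For $t\in I$, let $\mathcal H_t$ be generated by an initial $\sigma$-field together with the bits $B_i$ and loss values of the rounds $i\in I$ with $i<t$. Suppose that:

- for $t\in I$, we have $b_t=\gamma v+b_t'$, where $\gamma$ is a constant and $x_t,m_t,b'_t$ are $\mathcal H_t$-measurable;
- the coordinates of $v$ are independent, symmetric, almost surely nonzero, and bounded by $1/\sqrt k$ in absolute value;
- $v$, the initial $\sigma$-field, and $(B_t,\xi_t)_{t\in I}$ are mutually independent.

Then, with $H=\sum_{i\in I}\mathbb E_0\|h_i\|^2$, every $t\in I$ satisfies
$$\mathbb E_0\big\|\mathbb E_0[v\mid\mathcal H_t]\big\|^2\le\frac{2^{24}\gamma^2H}{k^2V}.$$

**Parameters.** Set $c_1=\min\{c_0^2/64,2^{-20}\}$, and choose $c_2\in(0,1/6]$ with $2^{1/(2c_2)}\ge16/c_1$. Call an integer $N$ *admissible* if
$$1\le N\le\min\{\kappa,\ T,\ 1+c_2k/\ln(2T)\}.$$
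For every real $N_0\in[1,\min\{\kappa_*,T\}]$, using $k\ge n/2$, we see that
$$N=1+\lfloor c_2(N_0-1)/2\rfloor\ \text{ is admissible, and }\ c_2N_0/4\le N\le N_0.\tag{5}$$
For admissible $N\ge2$ and any $\varepsilon\ge c_1/T$, the choice of $c_2$ gives
$$NT\exp\Big(-\frac k{2(N-1)}\Big)\le T^2(2T)^{-1/(2c_2)}\le\frac{c_1}{16T}\le\frac\varepsilon{16}.\tag{6}$$

**The adversary.** Fix an admissible $N$, and set
$$\varepsilon=c_1\min\big\{1/N,\ k\sqrt{NV/T}\big\},\qquad r=\sqrt{\varepsilon/N},\qquad\gamma=2Nr.$$
Note that $\varepsilon\ge c_1/T$ and $\rho=2r$. Split the rounds into $N$ consecutive blocks $I_1,\dots,I_N$, each of length at most $2T/N$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm1/\sqrt k\}^k$. For $t\in I_i$, let
$$w=r\sum_{j=1}^Nv_j,\qquad m_t=r\sum_{j<i}v_j,\qquad b_t=\gamma v_i.$$
All three norms are at most $2\sqrt{N\varepsilon}\le c_0$, so Lemma 1 applies. The losses do not depend on the player's actions.

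**The valley stays hidden.** In the reference game, $z_t$ for $t\in I_i$ is independent of $v_{i+1},\dots,v_N$. The inequality $\langle z_t,w-m_t\rangle>2r\|z_t\|$ requires $z_t\ne0$ and
$$\sum_{j>i}\Big\langle\frac{z_t}{\|z_t\|},v_j\Big\rangle>1.$$
This is impossible for $i=N$. Otherwise, given $z_t$, the left side is a sum of independent signs whose squared coefficients add up to $(N-i)/k$. By Hoeffding's inequality, the event has probability at most $\exp(-k/(2(N-1)))$. A union bound and (6) give
$$NT\,\mathbb P_0(\mathcal L)\le\varepsilon T/16.\tag{7}$$
This also holds for $N=1$, when $\mathcal L$ is empty.

**Exploration costs more than it earns.** Apply Lemma 3 to $I_i$ and $v_i$, with the initial $\sigma$-field generated by the player's random seed, $v_1,\dots,v_{i-1}$, and all earlier pairs $(B_t,\xi_t)$. Let $H_i=\sum_{t\in I_i}\mathbb E_0\|h_t\|^2$. Since $h_t$ is $\mathcal H_t$-measurable, the Cauchy–Schwarz inequality yields
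$$\sum_{t\in I_i}\mathbb E_0\langle b_t,h_t\rangle
=\gamma\sum_{t\in I_i}\mathbb E_0\big\langle\mathbb E_0[v_i\mid\mathcal H_t],h_t\big\rangle
\le\frac{2^{12}\gamma^2\sqrt{H_i}}{k\sqrt V}\sqrt{\frac{2TH_i}N}\le\frac N{32}H_i.$$
The last step uses $\gamma^2=4N\varepsilon$, $\varepsilon\le c_1k\sqrt{NV/T}$, and $c_1\le2^{-20}$. Hence the first two terms of $\Psi_t$ have a nonnegative expected sum.

**Combining the bounds.** Independence gives $\mathbb E_0\langle b_t,w-m_t\rangle=\gamma r=2\varepsilon$ and $\mathbb E_0\|w\|^2=\varepsilon$. Thus $\mathbb E_0\sum_t\Psi_t\ge3\varepsilon T/4$. By Lemma 2 and (7), the expected regret is at least $\varepsilon T/2$. Some fixed realization of the losses attains this average, so
$$\mathfrak R_{\rm obl}\ge\frac{c_1}2\min\big\{T/N,\ k\sqrt{NVT}\big\}.\tag{8}$$

If $T\le n^2V$, take $N=1$ to get $\Omega(T)$. Otherwise apply (5) with $N_0=\min\{\kappa_*,(T/(n^2V))^{1/3}\}$. Since $T/N_0\ge n\sqrt{N_0VT}$, the right side of (8) is at least a universal constant times
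$$n\sqrt{N_0VT}=\min\big\{n\sqrt{\kappa_*VT},\ V^{1/3}(nT)^{2/3}\big\}.\qquad\blacksquare$$

## 5 Conclusion and future work

For strongly convex and smooth losses controlled only at the origin, we determined the minimax regret of delayed BCO up to universal constants, under the conditions of Corollary 1. When $M=O(G^2/\alpha)$, the condition number multiplies both the bandit term and the delay term.

Our bounds do not match in two ranges. For oblivious adversaries with $n^2V<T<n^2\kappa^3V$, Theorem 1 can be weaker than Theorem 4. When $n\ge\kappa\ln(2T)$, Theorem 2 shows that a better algorithm there would have to exploit obliviousness. For $\kappa\gg1+n/\ln(2T)$, a factor $\sqrt{\kappa/\kappa_*}$ remains in the bandit term. We also leave open the optimal dependence on $\kappa$ when only the average delay is bounded.

## References

- A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
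- A. Akhavan, M. Pontil, and A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. NeurIPS, 2020.
- A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Bakhtiari, T. Lattimore, and C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.
- I. Bistritz, Z. Zhou, X. Chen, N. Bambos, and J. Blanchet. No weighted-regret learning in adversarial bandits with delays. JMLR, 2022.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis, 1976.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
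- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- E. Hazan and K. Levy. Bandit convex optimization: towards tight bounds. NeurIPS, 2014.
- L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- A. Héliou, P. Mertikopoulos, and Z. Zhou. Gradient-free online learning in continuous games with delayed rewards. ICML, 2020.
- A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. ICML, 2023.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, doi:10.5281/zenodo.24115413, 2026.
- M. Obozov, D. Dvinskikh, and A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284, 2026.
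- N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Ryabchenko, I. Attias, and D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- Y. Wan, C. Yao, M. Song, and L. Zhang. Improved regret for bandit convex optimization with delayed feedback. arXiv preprint, 2024.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

## A Proofs of Lemmas 1, 2, and 3

**Proof of Lemma 1.** Suppose that $\|m_t\|\le1/8$. The linear map $z_t(\cdot)$ has squared operator norm $1+4\|m_t\|^2\le2$. The squared distance to a closed convex set is convex and $2$-smooth. Hence the wall is convex and $(N/4)$-smooth.

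On the support of $\chi$, we have $\|x'\|\le1/4$ and $s\in[1/4,3/4]$, so $\|z_t(x)\|\le1$. In particular, $\|h_t(x)\|\le1$ everywhere. The gradient and Hessian of $\chi$ have norms bounded independently of $n$. By the product rule, the Hessian of $\langle b_t,h_t(\cdot)\rangle$ has operator norm at most $C_\chi\|b_t\|$ for a universal $C_\chi$.

Let $c_0=\min\{1/8,1/(16C_\chi)\}$. The quadratic inside the parentheses in (3) has Hessian eigenvalues in $[\frac1{16p},\frac3{16p}]$, and the signal changes them by at most $\frac1{16p}$. So the last term of (3) is convex and $(\kappa/4)$-smooth.

Altogether, $f_t$ is $1$-strongly convex, with smoothness at most $1+\kappa/2\le\kappa$. The wall and $\chi$ vanish near the origin, so $\|\nabla f_t(0)\|=9/16$ and $|f_t(0)|\le M$. $\blacksquare$

**Proof of Lemma 2.** The pair $(B_t,\xi_t)$ is independent of $(x_t,w,m_t,b_t)$. Averaging over it replaces $f_t$ by
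$$F_t(x)=\frac9{16}\|x-e\|^2-\frac9{64}+\frac N{16}\mathrm{dist}(z_t(x),\mathcal C_t)^2-\langle b_t,h_t(x)\rangle.$$
Since $\|w\|\le1/8$, we have $h_t(x^\circ)=z_t(x^\circ)=w-m_t\in\mathcal C_t$. Therefore
$$F_t(x_t)-F_t(x^\circ)\ge\frac N{16}\mathrm{dist}(z_t,\mathcal C_t)^2-\langle b_t,h_t\rangle+\langle b_t,w-m_t\rangle-\|w\|^2.\tag{9}$$

If $z\ne0$ and $\langle z,w-m_t\rangle\le\rho\|z\|$, then $\mathcal C_t$ lies in the halfspace $\{a:\langle z,a\rangle\le\rho\|z\|\}$. It also contains $\rho\mathcal B^k$, so
$$\mathrm{dist}(z,\mathcal C_t)=\mathrm{dist}(z,\rho\mathcal B^k)=(\|z\|-\rho)_+.$$
The same holds for $z=0$.

Run both games with the same random variables. If $\mathcal L$ does not occur in the reference game, induction on $t$ shows that the games have identical actions and feedback. Since $(\|z_t\|-\rho)_+^2\ge\frac12\|h_t\|^2-\rho^2$ and $N\rho^2/16=\varepsilon/4$, the right side of (9) is then at least $\Psi_t$.

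If $\mathcal L$ occurs, the norm bounds show that the right side of (9) is at least $-1/4$, while the reference value of $\Psi_t$ is at most $N/4$. The shortfall is at most $N$ per round, which proves the lemma. $\blacksquare$

**Proof of Lemma 3.** In the reference game, the loss value of round $t$ equals a function of $\mathcal H_t$ and $B_t$, plus
$$B_t\Big(\Sigma_t\xi_t-\frac\gamma p\langle v,h_t\rangle\Big),\qquad\text{where }\Sigma_t=M+\frac{\|x_t\|^2}{32p}.\tag{10}$$
If $h_t\ne0$, then $\|x_t\|\ge1/4$, and the choice of $p$ gives
$$p\Sigma_t^2\ge\max\{pM^2,\ 2^{-18}/p\}\ge2^{-19}V.\tag{11}$$

Fix a coordinate $j$. Let $X_t$ be the conditional expectation of $\mathrm{sign}(v^{(j)})$ given $\mathcal H_t$, $|v^{(j)}|$, and the other coordinates of $v$. This is a martingale that starts at zero. It changes after round $t$ only if $B_t=1$ and $h_t\ne0$.

In that case, let $P$ and $Q$ be the densities of the loss value under the positive and negative sign, and put $a=(1+X_t)/2$. By Bayes' rule, the conditional second moment of the increment is
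$$4a^2(1-a)^2\int\frac{(P-Q)^2}{aP+(1-a)Q}\le\int\frac{(P-Q)^2}{P+Q}\le2\int(\sqrt P-\sqrt Q)^2,$$
where we used $aP+(1-a)Q\ge a(1-a)(P+Q)$. (The increment is zero if $a\in\{0,1\}$.)

After division by $\Sigma_t$, the two laws are translates of $\varphi$ at distance $\Delta\le2|\gamma h_t^{(j)}|/(p\Sigma_t\sqrt k)$. Translation by $\Delta$ changes $\sqrt\varphi$ by at most $\Delta\|(\sqrt\varphi)'\|_{L^2}$ in $L^2$. By (2), the last integral is thus at most $\pi^2\Delta^2/4$. Since $B_t=1$ with probability $p$, (11) gives
$$\mathbb E_0(X_{t+1}-X_t)^2\le\frac{2^{20}\pi^2\gamma^2}{kV}\,\mathbb E_0\big(h_t^{(j)}\big)^2.$$

Martingale increments are orthogonal, so these bounds add over rounds. Jensen's inequality gives $\mathbb E_0(\mathbb E_0[v^{(j)}\mid\mathcal H_t])^2\le\mathbb E_0X_t^2/k$. Summing over $j$ and using $\pi^2\le16$ completes the proof. $\blacksquare$

## B Proof of Theorem 2

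Choose $N$ by (5) with $N_0=\min\{\kappa_*,T\}$. It suffices to prove a lower bound of order $\min\{T,k\sqrt{NVT}\}$. For $N=1$ this is (8), so assume $N\ge2$.

Set $\varepsilon=c_1\min\{1,k\sqrt{NV/T}\}\ge c_1/T$. Let $w=\sqrt\varepsilon\,v$, where the coordinates of $\sqrt k\,v$ are independent with density $\varphi$. The adversary takes $m_t$ to be the mean of the density on $\omega\in\mathbb R^k$ proportional to
$$\prod_{j=1}^k\varphi\Big(\omega^{(j)}\sqrt{k/\varepsilon}\Big)\prod_{i<t:\ B_i=1,\ h_i\ne0}\varphi\Big(\xi_i+\frac{4\langle\omega-w,h_i\rangle}{p\Sigma_i}\Big),\tag{12}$$
and sets $b_t=4(w-m_t)$. The expression (12) is continuous and almost surely positive at $\omega=w$, so $m_t$ is well defined. It uses only earlier actions. We have $\|w\|,\|m_t\|\le\sqrt\varepsilon$ and $\|b_t\|\le8\sqrt\varepsilon\le c_0$, so Lemma 1 applies.

Let $\mathcal H_t$ be generated by the player's seed and the earlier bits and loss values. By induction on $t$ and (10) with $\gamma=4\sqrt\varepsilon$, the density (12) is the posterior of $w$ in the reference game. Thus $m_t=\mathbb E_0[w\mid\mathcal H_t]$.

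By (2), the negative logarithm of (12) is $\lambda$-strongly convex on its convex domain, with $\lambda=\pi^2k/(2\varepsilon)$. Any such density has variance at most $1/\lambda$ in every unit direction (Brascamp and Lieb, 1976). The same holds for its exponential tilts, so each centered marginal has log moment generating function at most $\theta^2/(2\lambda)$ at $\theta$. As $z_t$ is $\mathcal H_t$-measurable, Chernoff's bound gives
$$\mathbb P_0(\mathcal L)\le Te^{-\lambda\rho^2/2}=Te^{-\pi^2k/N}\le Te^{-k/(2(N-1))}.$$
By (6), $NT\,\mathbb P_0(\mathcal L)\le\varepsilon T/16$.

Since $m_t$ is the posterior mean,
$$\mathbb E_0\langle b_t,h_t\rangle=0,\qquad\mathbb E_0\langle b_t,w-m_t\rangle=4\,\mathbb E_0\|w\|^2-4\,\mathbb E_0\|m_t\|^2.$$
By (2), $\mathbb E_0\|w\|^2\ge\varepsilon/8$. Lemma 3, applied to all $T$ rounds, gives
$$\mathbb E_0\|m_t\|^2\le\frac{2^{28}\varepsilon^2H}{k^2V}\le\frac{2^{28}c_1^2NH}T.$$
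Consequently,
$$\mathbb E_0\sum_t\Psi_t\ge\Big(\frac38-\frac14\Big)\varepsilon T+\Big(\frac1{32}-2^{30}c_1^2\Big)NH\ge\frac{\varepsilon T}8.$$
By Lemma 2, the expected regret against $x^\circ$ is at least $\varepsilon T/16$. Some fixed value of $w$, and hence some fixed comparator, attains this average. $\blacksquare$

## C Proof of Theorem 3

Let $s$ be the first coordinate of $x$, and set every delay to $d$. Draw $\vartheta=(3+\xi)/4\in[1/2,1]$ with $\xi\sim\varphi$. Given $\vartheta$, draw independent bits $B_j\sim\mathrm{Bernoulli}(\vartheta/\kappa)$. In round $t$, with $j=\lceil t/d\rceil$, use
$$f_t(x)=\frac12\|x\|^2-s+\frac\kappa4B_js^2.$$
These losses satisfy both assumptions. Given $\vartheta$, their mean is $1$-strongly convex and is minimized at $x^\circ=(\psi(\vartheta),0)$, where $\psi(\vartheta)=2/(2+\vartheta)$ and $\psi'\le-2/9$.

Even with full information, $x_t$ depends only on the player's seed and $B_1,\dots,B_{j-1}$. Therefore
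$$\mathbb E[f_t(x_t)-f_t(x^\circ)]\ge\tfrac12\mathbb E(s_t-\psi(\vartheta))^2.$$

We use the van Trees inequality (Gill and Levit, 1995). Consider a regular model whose prior density is absolutely continuous and vanishes at the endpoints of its interval. Then every estimator of $\psi(\vartheta)$ has mean squared error at least $(\mathbb E\psi')^2/(J_{\rm prior}+\mathbb EJ_{\rm data})$, where $J$ denotes Fisher information.

Here $J_{\rm prior}=16\pi^2\le160$ by (2), and each bit contributes $1/(\kappa\vartheta(1-\vartheta/\kappa))\le4/\kappa$. Since $j-1\le(t-1)/d$,
$$\mathbb E[\mathrm{Reg}(T)]\ge\sum_{t=1}^T\frac{2/81}{160+4(t-1)/(\kappa d)}\ge\frac1{6480}\sum_{t=1}^T\frac{\kappa d}{\kappa d+t-1}\ge\frac{\kappa d}{6480}\ln\Big(1+\frac T{\kappa d}\Big).\qquad\blacksquare$$

## D Proof of Theorem 4

If $T\le t_0$, the regret is at most $T/2$ by (1). This proves (4), because
$$T\le\min\{T,10^4n^2\kappa V\}+32\min\{T,\kappa d\}\le100n\sqrt{\kappa VT}+47\kappa d\ln\Big(1+\frac T{\kappa d}\Big).$$
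From now on, let $T>t_0$. Note that $\kappa\delta_t^2\le1/100$, so $\|x_t\|\le2$.

**Moments.** By (1), the function $\ell_t(x)=f_t(x)-f_t(0)+1/2$ is nonnegative. Let $\hat\ell_t(x)=\mathbb E_{u\sim\mathcal B^n}\ell_t(x+\delta_tu)$ and $a_t=\mathbb E\hat\ell_t(y_t)$. The function $\hat\ell_t$ is $1$-strongly convex and $\kappa$-smooth, and
$$\ell_t\le\hat\ell_t\le\ell_t+\kappa\delta_t^2/2,\qquad\mathbb E\ell_t(x_t)\le a_t+\kappa\delta_t^2/2.\tag{13}$$
Given $f_t$ and the past, the mean of $g_t$ is $\bar g_t=\nabla\hat\ell_t(y_t)$ (Flaxman et al., 2005, Lemma 1).

A nonnegative $\kappa$-smooth function $\ell$ satisfies $\|\nabla\ell\|^2\le2\kappa\ell$. Also, $\ell_t(x_t)\le5/2+2\kappa\le4\kappa$, which implies $f_t(x_t)^2\le8\kappa\ell_t(x_t)+4M^2+1$. With (13), these facts give
$$\mathbb E\|\bar g_t\|^2\le2\kappa a_t,\qquad\mathbb E\|g_t\|^2\le\frac{8n^2V(1+a_t)}{\delta_t^2}=8n\sqrt{\kappa VA_t}\,(1+a_t).\tag{14}$$

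**Stability.** Let $Q_j$ be the objective defining $y^*_{j+1}$. Its Hessian is $A_j$ times the identity. For $1\le i\le j$, the optimality conditions at $y_i^*$ and $y_j^*$ give
$$A_{j-1}\|y_i^*-y_j^*\|^2\le\big\langle\nabla Q_{j-1}(y_i^*)-\nabla Q_{i-1}(y_i^*),\,y_i^*-y_j^*\big\rangle,$$
and hence
$$\|y_i^*-y_j^*\|\le\frac1{A_{j-1}}\Big\|\sum_{l=i}^{j-1}(g_l+y_i^*-y_l)\Big\|.\tag{15}$$

Fix $x\in\mathcal B^n$ and $\tau\le T$. Since $y_t^*$ is determined before $u_t$ is drawn, strong convexity yields
$$\mathbb E[\hat\ell_t(y_t)-\hat\ell_t(x)]\le\mathbb E[q_t(y_t^*)-q_t(x)]+\mathbb E\langle\bar g_t,y_t-y_t^*\rangle.\tag{16}$$
The be-the-leader inequality (Kalai and Vempala, 2005) gives $\sum_{t\le\tau}(q_t(y^*_{t+1})-q_t(x))\le\frac{t_0}2\|x\|^2$. Combining it with the convexity of $q_t$ and (15),
$$\sum_{t\le\tau}\big(q_t(y_t^*)-q_t(x)\big)\le\frac{t_0}2\|x\|^2+\sum_{t\le\tau}\frac{2\|g_t\|^2+8}{A_t}.\tag{17}$$

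**Delays.** Let $U_t=\{l\ge1:t-d<l<t\}$ and $S_t=\sum_{l\in U_t}(g_l+y_t-y_l)$. By (15), $\|y_t-y_t^*\|\le\|S_t\|/A_{t-1}$. The vectors $g_l-\bar g_l$ are martingale differences, so (14) gives
$$\mathbb E\|S_t\|^2\le2\sum_{l\in U_t}\big(\mathbb E\|g_l\|^2+4\kappa da_l+8d\big).$$
We now use $2\|\bar g_t\|\|S_t\|\le d\|\bar g_t\|^2+\|S_t\|^2/d$. Each $l$ belongs to fewer than $d$ sets $U_t$, and for those we have $A_{t-1}\ge A_l$. Since also $A_{t-1}\ge A_t/2$,
$$\sum_{t\le\tau}\mathbb E\langle\bar g_t,y_t-y_t^*\rangle\le\sum_{t\le\tau}\frac{\mathbb E\|g_t\|^2+6\kappa da_t+8d}{A_t}.\tag{18}$$

Define $\eta_t=24n\sqrt{\kappa V/A_t}+8\kappa d/A_t$. This sequence is decreasing and, by the choice of $t_0$, at most $1/2$. From (14) and (16)–(18),
$$\sum_{t\le\tau}\big(a_t-\mathbb E\hat\ell_t(x)\big)\le\frac{t_0}2\|x\|^2+\sum_{t\le\tau}\eta_t(1+a_t).\tag{19}$$

**Comparison with the origin.** Take $x=0$ in (19). Since $\hat\ell_t(0)\le1$ and $\eta_t\le1/2$, we obtain $\sum_{t\le\tau}(1+a_t)\le4\tau$ for every $\tau\le T$. Summation by parts then gives $\sum_{t\le T}\eta_t(1+a_t)\le4\sum_{t\le T}\eta_t$.

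Returning to (19) with a general $x\in\mathcal B^n$ and using (13),
$$\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big)\le\frac{t_0}2+\sum_{t=1}^T(4\eta_t+\kappa\delta_t^2)\le\frac{t_0}2+194n\sqrt{\kappa VT}+32\kappa d\ln\Big(1+\frac T{\kappa d}\Big).$$
Because $T>t_0$, the first term is at most the sum of the other two, and all three are $O(T)$. This proves (4). $\blacksquare$

## E The bound of Wan et al. (2024) with an explicit condition number

Theorem 3 of Wan et al. (2024) assumes that the losses are $G$-Lipschitz and bounded on the ball $\mathcal K'$ of radius $2G/\alpha$. These two occurrences of $G$ must be read as different constants. Indeed, at antipodal boundary points of $\mathcal K'$, strong convexity forces the gradients to differ by at least $4G$, whereas $G$-Lipschitz continuity allows at most $2G$. Their argument is unaffected if the radius uses the gradient bound at the origin and the Lipschitz constant on $\mathcal K'$ is a separate $G'$.

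With $\alpha=G=1$, Assumptions 1 and 2 give $G'=1+2\kappa$ and the value bound $M'=M+2+2\kappa$ on $\mathcal K'$. Both are attained by $f(x)=M+s+\kappa\|x\|^2/2$. For block size $K$ and exploration radius $\delta$, their bound has order
$$\Big(\frac\Gamma K+G'\Big(1+\frac dK\Big)\sqrt\Gamma\Big)\log T+\kappa\delta^2T,\qquad\Gamma=K\Big(\frac{nM'}\delta\Big)^2+K^2G'^2.$$
This is at least $(n^2M'^2/\delta^2+dG'^2)\log T+\kappa\delta^2T$, and it has that order when $K=d$. Optimizing $\delta$ gives the order
$$n(M+\kappa)\sqrt{\kappa T\log T}+\kappa^2d\log T,$$
which for $M=O(1)$ is the expression used in the introduction.
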